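# A short proof of the packet size bound for event-triggered stabilization of disturbed scalar systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Khojasteh, Hedayatpour, Cortés, and Franceschetti on the number of bits per event that suffice to stabilize a scalar, unstable, linear plant with bounded disturbance over a channel with bounded delay. The model is theirs: a constant triggering threshold, a common clock, and acknowledged packets sent one at a time. The proof compares two realizations that the controller cannot tell apart, and never reconstructs the triggering time. It covers every positive packet size allowed by their bound, and yields a slightly smaller bound. Empty packets, which their formula allows for small delays, cannot guarantee the required reduction of the estimation error. The same comparison also determines the smallest fixed packet size that does guarantee it.

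## I. Introduction

When a feedback loop is closed over a digital channel, the controller must receive information at least as fast as the unstable plant produces it. This is the content of the data-rate theorems [1], [2]. Under event-triggered transmission, part of this information travels in the timing of the packets. Without delay or disturbance, any positive payload rate is then enough [3]. The effect of delay is studied in [4]–[6].

Khojasteh, Hedayatpour, Cortés, and Franceschetti [7] treat a scalar plant subject to both bounded delay and bounded disturbance. Their main result, [7, Theorem 1], gives a packet size that brings the estimation error down to a prescribed fraction of the triggering threshold at every reception. Their rate bound and stability theorem follow from it.

The proof is omitted in [7] and appears in [8, Section IV-A]. It is the simplest one we know of, and it has two stages. The first reconstructs the triggering time with the quantizer of [6]. Time is cut into blocks slightly longer than the delay bound, a parity bit decides between two candidate blocks, and the remaining bits select a subinterval. The second stage, [8, Lemma 3], finds how accurate this reconstruction must be, by solving a two-sided exponential inequality and comparing the two resulting logarithms. Since the sign and the parity take one bit each, the construction presupposes packets of at least two bits. The related argument in [9] uses a different, periodic triggering rule.

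We show that both stages can be dropped. The controller takes the midpoint of the error values that are compatible with what it has received, so it is enough to bound the distance between two such values. This takes one observation about remainders and one application of the mean value theorem. There is no time estimate to decode, no auxiliary lemma, and no separate case for one-bit packets.

The result holds for every packet size of at least one bit that satisfies the bound of [7]. That bound also allows zero bits when the delay is small, and in this case the statement is false. We show this in Section IV, as part of an exact characterization of the sufficient fixed packet sizes. That section is not used in the proof of the main theorem.

Several ingredients come from earlier work. Sending a sign and a periodic time stamp, and bounding the disturbance by variation of constants, are taken from [6]–[8]. Indeed, the parity and subinterval bits used there can be read together as a counter that wraps around, which is the standard modulo quantizer for a decoder with side information [10, Section 3.1]. Analyzing such a code through pairs of confusable inputs goes back to Witsenhausen [11], and the midpoint rule is standard in worst-case estimation. Our contribution is to apply this pairwise analysis to the problem of [7].

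*Notation.* We write $\log$ for the binary logarithm, with $\log 0=-\infty$, and $\ln$ for the natural one. The residue of an integer $j$ modulo $N$ is $\mathrm{mod}(j,N)\in\{0,\dots,N-1\}$. If a signal $f$ jumps at time $t$, then $f(t)$ and $f(t^+)$ are its values before and after the jump.

## II. Problem formulation

We use the model of [7]. The plant is

$$
\dot x=Ax+Bu+w,\qquad |w(t)|\le M,\qquad |x(0)|\le L, \tag{1}
$$

where all quantities are real, $A,M,L>0$, and $w$ is measurable. The sensor observes $x$ exactly. Its $k$th packet leaves at time $t_s^k$ and reaches the controller intact at time $t_c^k$, where

$$
0\le t_c^k-t_s^k\le\gamma . \tag{2}
$$

The delays are otherwise arbitrary. We drop the index $k$ when discussing a single packet.

The controller keeps an estimate $\hat x$, which starts from $\hat x_0$ and between receptions obeys

$$
\dot{\hat x}=A\hat x+Bu . \tag{3}
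$$

The estimation error is $z=x-\hat x$. Given a threshold $J>0$, the sensor transmits as soon as

$$
|z(t)|=J \tag{4}
$$

and no packet is in flight. The sensor and the controller share a clock. These last two conventions are implicit in [7] and stated in [8]. At a reception, the controller forms an estimate $\bar z(t_c)$ of $z(t_c)$ and sets

$$
\hat x(t_c^+)=\hat x(t_c)+\bar z(t_c). \tag{5}
$$

A *quantization policy* is a pair of deterministic rules. One forms the packet from the sensor's observations up to $t_s$. The other forms $\bar z(t_c)$ from the packets received so far and their reception times. Receptions are acknowledged instantly, so the sensor, which knows $\hat x_0$ and the control law, can run its own copy of (3) and (5) and test (4).

Given $0<\rho_0<1$, the goal is to ensure

$$
|z(t_c^+)|=|z(t_c)-\bar z(t_c)|\le\rho_0J \tag{6}
$$

at every reception, for all delays and disturbances. If $b_s(t)$ bits have been sent by time $t$, the *information transmission rate* is $R_s=\limsup_{t\to\infty}b_s(t)/t$.

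## III. Control design

We first describe the policy and prove the packet size bound, and then derive its consequences for the closed loop.

Between receptions we have $\dot z=Az+w$. On an interval $[s,t]$ without jumps, variation of constants therefore gives

$$
\big|z(t)-e^{A(t-s)}z(s)\big|\le d(t-s),\qquad d(v):=\frac MA\big(e^{Av}-1\big). \tag{7}
$$

Put $D=d(\gamma)$. As in [7], we assume

$$
|z(0)|<J,\qquad J>D/\rho_0 . \tag{8}
$$

Define the positive numbers

$$
\eta=\frac{\rho_0J-D}{Je^{A\gamma}},\qquad h=\frac{2\eta}{A}. \tag{9}
$$

**Encoder.** For a packet of $g\ge1$ bits, let $N=2^{g-1}$. The sensor sends the sign $\sigma$ of $z(t_s)$ and the reading $c(t_s)$ of the counter

$$
c(t)=\mathrm{mod}\big(\lfloor t/h\rfloor,N\big).
$$

**Decoder.** From the packet and $t_c$, the controller knows the set

$$
\Omega=\big\{\sigma Je^{A(t_c-s)}+r:\ s\in[t_c-\gamma,t_c],\ c(s)=c(t_s),\ |r|\le d(t_c-s)\big\}.
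$$

It takes $\bar z(t_c)=\tfrac12(\inf\Omega+\sup\Omega)$.

**Theorem 1.** *For the system (1)–(5) under assumption (8), this policy achieves (6) at every reception, for all delays and disturbances, with any integer packet size $g\ge1$ such that*

$$
g\ge1+\log\frac{A\gamma}{\eta}. \tag{10}
$$

*In particular, it does so with any integer $g\ge1$ that satisfies the bound of [7, Theorem 1],*

$$
g\ge\max\left\{0,\ 1+\log\frac{Ab\gamma}{\ln\left(1+\frac{\rho_0-\frac{M}{JA}(e^{A\gamma}-1)}{e^{A\gamma}}\right)}\right\},\qquad b>1. \tag{11}
$$

*Proof.* Condition (10) says that $\gamma\le Nh/2$. By (2), (4), and (7), we have $z(t_c)\in\Omega$. It therefore suffices to show that any two points $y,y'\in\Omega$ are at most $2\rho_0J$ apart.

Let $s,s'$ be times that produce $y,y'$. Since $c(s)=c(s')$, the difference $s-s'$ lies within $h$ of an integer multiple of $Nh$. Since $|s-s'|\le\gamma\le Nh/2$, no such multiple is closer to it than zero. Hence $|s-s'|\le h$. The function $v\mapsto Je^{Av}$ has slope at most $AJe^{A\gamma}$ on $[0,\gamma]$, so by (9),

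$$
|y-y'|\le AJe^{A\gamma}h+2D=2\rho_0J .
$$

Finally, (11) implies (10), because its denominator is $\ln(1+\eta)\le\eta$ and $b>1$. ∎

The proof uses nothing about the past except $|z(t_s)|=J$, so the size may change from one packet to the next.

*Remark 1.* The estimate in [7] has the form $\bar z(t_c)=\sigma Je^{A(t_c-q)}$, and this form can be kept if desired. Let $q$ be the midpoint of the infimum and supremum of the times $s$ admitted in $\Omega$. Then $q\in[t_c-\gamma,t_c]$, and the proof gives $|q-t_s|\le h/2$. The error is thus at most $AJe^{A\gamma}h/2+D=\rho_0J$.

We next recover the remaining conclusions of [7]. The arguments are the usual ones, as in [8], and are included for completeness. The first excludes Zeno behavior and bounds the rate.

**Corollary 1.** *Under the assumptions of Theorem 1, consecutive triggering times are separated by at least*

$$
\tau=\frac1A\ln\frac{J+M/A}{\rho_0J+M/A}.
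$$

*With packets of constant size $g$, the policy achieves (6) at a rate $R_s\le g/\tau$.*

*Proof.* After a reception, $|z|\le\rho_0J<J$. Suppose the next triggering occurs $v$ time units later. Then (7) gives $J+M/A\le(\rho_0J+M/A)e^{Av}$, that is, $v\ge\tau$. Hence at most $1+t/\tau$ packets are sent by time $t$. ∎

Taking the least positive integer $g$ that satisfies (11) gives the sufficient rate of [7, Corollary 1], with the packet size rounded as in [7, Section IV].

Any prescribed positive rate is enough when the delay bound is sufficiently small. Indeed, $\tau$ does not depend on $\gamma$, and it can be made arbitrarily large by taking $\rho_0$ small and $J$ large. With these fixed, $D\to0$ and $\eta\to\rho_0$ as $\gamma\to0$. For small $\gamma$, therefore, $J>D/\rho_0$ holds and $g=1$ satisfies (10).

The next result gives the stability property of [7, Theorem 2].

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $(A,B)$ is stabilizable. Choose $K$ with $\alpha=BK-A>0$, and let $u=-K\hat x$. Then, for all $t\ge0$,*

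$$
|x(t)|\le Le^{-\alpha t}+\frac{BK(Je^{A\gamma}+D)+M}{\alpha}.
$$

*In particular, there are $T_0$ and $\kappa$ such that $|x(t)|\le\kappa$ for all $t\ge T_0$.*

*Proof.* By Corollary 1, the solution exists for all time. The error starts below $J$ in absolute value, and each jump returns it below $J$. Thus $|z|\le J$ when no packet is in flight. During a flight, (7) gives $|z|\le Je^{A\gamma}+D$. Now apply variation of constants to $\dot x=-\alpha x+BKz+w$. ∎

## IV. Minimum packet size

Comparing two realizations also gives a converse. It explains the restriction $g\ge1$ in Theorem 1, and shows that our policy, with a suitable value of $h$, uses the fewest bits possible. A necessary condition based on covering, which does not match the sufficient one, appears in [8, Lemma 5]. The problem below is a two-sign variant of coloring the real line with an interval of forbidden distances [12].

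For $v\ge0$, define the continuous, nondecreasing function

$$
F(v)=2D+\max\{0,\,J-M/A\}\,e^{A\gamma}\big(1-e^{-Av}\big).
$$

**Theorem 3.** *For the system (1)–(5), assume $\gamma>0$, $|\hat x_0|\le L$, and $J>D/\rho_0$. There is a quantization policy with packets of fixed size $g$ that achieves (6) for all delays, disturbances, and initial states with $|z(0)|<J$ if and only if*

$$
g\ge1\quad\text{and}\quad F(\gamma/n)\le2\rho_0J,\qquad\text{where } n=\max\{1,\,2^{g-1}-1\}. \tag{12}
$$

*Proof. Sufficiency.* Use the policy of Section III with $h=\gamma/n$. Any two times $s\le s'$ admitted in $\Omega$ satisfy $s'-s\le h$. This is clear if $n=1$. Otherwise, $\lfloor s/h\rfloor$ and $\lfloor s'/h\rfloor$ are congruent modulo $N$ and differ by at most $n=N-1$, so they are equal.

Put $\Delta=t_c-s\le\gamma$ and $v=s'-s$. Points of $\Omega$ produced by $s$ and $s'$ differ by at most

$$
J\big(e^{A\Delta}-e^{A(\Delta-v)}\big)+d(\Delta)+d(\Delta-v)
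=2d(\Delta)+\Big(J-\frac MA\Big)e^{A\Delta}\big(1-e^{-Av}\big). \tag{13}
$$

This is at most $F(\gamma/n)\le2\rho_0J$, so (6) holds.

*Necessity.* Fix a policy that achieves (6), and start from $z(0)=0$. Let $\sigma=\pm1$ and $s>s_0:=A^{-1}\ln(1+AJ/M)$. The constant disturbance $\sigma AJ/(e^{As}-1)$ on $[0,s]$ is admissible, and it causes the first triggering at time $s$, with $z(s)=\sigma J$. Let $p(\sigma,s)$ be the packet sent.

If two realizations deliver the same first packet at the same time, they lead to the same estimate. By (6), their values of $z(t_c)$ then differ by at most $2\rho_0J$. This has two consequences.

(a) *If $|s-s'|\le\gamma$, then $p(1,s)\ne p(-1,s')$.* Deliver both packets at time $\max\{s,s'\}$, with $w=0$ during the flights. One value of $z(t_c)$ is at least $J$, and the other is at most $-J$.

(b) *If $0<v\le\gamma$ and $F(v)>2\rho_0J$, then $p(\sigma,s)\ne p(\sigma,s+v)$.* Here $J>M/A$, because $D<\rho_0J$. Deliver both packets at time $s+\gamma$, with $w=\sigma M$ during the first flight and $w=-\sigma M$ during the second. The values of $z(t_c)$ differ by the quantity (13) with $\Delta=\gamma$, which is $F(v)$.

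By (a), there are at least two distinct packets, so $g\ge1$. Let $N=2^{g-1}$, and suppose that $F(\gamma/n)>2\rho_0J$. Choose $0<v<\gamma/n$ with $F(v)>2\rho_0J$. Then $v<\gamma$ and $(N-1)v<\gamma$. For any $s>s_0$, (a) and (b) show that the $2N$ packets

$$
p(\pm1,\,s+jv),\qquad 0\le j<N,
$$

are distinct, so they exhaust all strings of $g$ bits.

The inequalities involved are strict. These packets therefore remain distinct when $p(1,s)$ alone is replaced by $p(1,s')$, with $s'$ close enough to $s$. This forces $p(1,s')=p(1,s)$. Thus $p(1,\cdot)$ is locally constant on $(s_0,\infty)$, and hence constant, which contradicts (b). ∎

*Remark 2.* For small $\gamma$, the right-hand side of (11) is zero, and [8, Remark 3] interprets this as permitting packets without payload. Under the triggering rule (4), fact (a) shows that such packets cannot ensure (6), because the reception time does not reveal the sign of the error. The simulations in [7] use at least one bit and are unaffected.

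As an example, take the parameters of [7, Fig. 2], namely $A=5.5651$, $M=0.2$, $\rho_0=0.1$, $b=1.0001$, and $J=D/\rho_0+0.1$, and let $\gamma=0.1$. The right-hand side of (11) is about $6.17$, which calls for seven bits. Condition (12) holds for $g=6$ and fails for $g=5$, so the minimum is six.

## V. Conclusions

For nonempty packets, the packet size bound of [7] follows from one estimate on the distance between two error values that the controller cannot distinguish. Computing this distance exactly gives the smallest fixed packet size that achieves (6) under a constant triggering threshold. We have not determined the smallest transmission rate, which also depends on how often events occur, nor have we considered other triggering rules or vector plants.

## References

[1] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automatic Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

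[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control and Optimization*, vol. 43, no. 2, pp. 413–436, 2004.

[3] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE Conf. Decision and Control*, 2006, pp. 4423–4428.

[4] Q. Ling, "Bit rate conditions to stabilize a continuous-time scalar linear system based on event triggering," *IEEE Trans. Automatic Control*, 2017.

[5] S. Linsenmayer, R. Blind, and F. Allgöwer, "Delay-dependent data rate bounds for containability of scalar systems," *IFAC-PapersOnLine*, vol. 50, no. 1, pp. 7875–7880, 2017.

[6] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Automatic Control*, 2020. arXiv:1609.09594.

[7] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Event-triggered stabilization of disturbed linear systems over digital channels," in *Proc. Annual Conf. Information Sciences and Systems*, 2018. arXiv:1801.08704.

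[8] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[9] M. J. Khojasteh, M. Hedayatpour, and M. Franceschetti, "Theory and implementation of event-triggered stabilization over digital channels," arXiv:1904.05016.

[10] P. Mayekar, S. Jha, A. T. Suresh, and H. Tyagi, "Wyner-Ziv estimators for distributed mean estimation with side information and optimization," arXiv:2011.12160.

[11] H. S. Witsenhausen, "The zero-error side information problem and chromatic numbers," *IEEE Trans. Information Theory*, vol. 22, no. 5, pp. 592–593, 1976.

[12] R. B. Eggleton, P. Erdős, and D. K. Skilton, "Colouring the real line," *J. Combinatorial Theory, Series B*, vol. 39, no. 1, pp. 86–100, 1985.
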